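# Fisher-Efficient Coding of Multidimensional Stimuli Reduces to Allocating Volume

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient coding theory based on Fisher information is well developed for one stimulus variable. With several variables, solutions have been limited to special objectives or parametric codes. Here we solve the problem for a bounded stimulus space of any dimension $d\ge2$, encoded smoothly and invertibly on a fixed neural manifold of the same dimension, under a mean activity budget. For every continuous monotone objective satisfying a sublinear growth condition, the best performance equals the value of a convex problem that only allocates neural volume. It is approached by mosaics of patches joined by thin seams. For regular objectives that are everywhere more concave in volume than the logarithm, a binding budget assigns cheaper states to more frequent stimuli. For those everywhere less concave, the order reverses. Mean and worst-direction squared error have the same optimizing sequences of codes, and the one-dimensional adaptation test for information maximization fails. Finally, we find the cost of limiting the seams. For smooth data and no budget, unless an exceptional isometry exists, bounding the Fisher information by $L^2$ raises the least $\alpha$-th power error by an amount of exact order $L^{-(d-1)/(d-1+\alpha)}$.

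## 1 Introduction

Sensory neurons change their tuning when stimulus statistics change, and efficient coding describes the outcome as the solution of an optimization problem [1–3]. Rast and Drugowitsch [4] treated a general version of this problem for a scalar stimulus, with flexible objective, noise and activity cost. They used its solutions to read the objective and the cost from adaptation, and named the restriction to one dimension as a main limitation.

With several stimulus variables, a code determines the shape of each discrimination ellipsoid as well as its size. Information maximization ignores the shape and is well understood [2, 5]. Other work derives tuning-curve densities [6] or optimizes within parametric families [7, 8]. The general problem is difficult because the ellipsoids must all come from one smooth map. The same obstacle is known in quantization. There Zador's formula gives the ideal density of code points [9, 10]. Bucklew showed that an optimal compander must be conformal, and gave an example in which nonconformal schemes approach the optimum [11].

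In this work we show that, in the $d$-dimensional version of the model of [4] with $d\ge2$, this obstacle does not lower the supremum of performance. A code can be cut into patches, and each patch can be given its best shape and location. The patches are then rejoined along seams that hold almost no stimulus probability. We deduce an exact solution, a law ordering activity by stimulus probability, and limits on what optimized codes reveal about their objective. For error objectives with smooth data and no budget, we also find the sharp rate at which codes of bounded sensitivity approach the optimum.

The closest mathematical precedents are in elasticity. Energies reduce to functions of the determinant through crystal symmetry in Fonseca's work [12], and through an affine-minimizer requirement in that of Ball and Horner [13]. Here the cause is monotonicity in information. Our rate uses lamination [14] and a rigidity theorem of Kupferman, Maor and Shachar [15].

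## 2 Results

A stimulus $s$ with density $p$ is mapped to a parameter $\theta=\varphi(s)$, which determines the distribution of neural activity. As in [4], the activity model is fixed and the map $\varphi$ is optimized. Proofs are in the supplementary material.

### 2.1 Approach

We make three assumptions throughout.

First, stimuli and parameters range over bounded connected open sets $S,\Theta\subset\mathbb R^d$, with $d\ge2$. The density $p$ is continuous and positive on $\bar S$. The Fisher matrix $G(\theta)$ of the activity model is continuous and positive definite on $\bar\Theta$. A *code* is a smooth orientation-preserving diffeomorphism $\varphi:S\to\Theta$ with $D\varphi$ and $(D\varphi)^{-1}$ bounded, and we assume that one exists. Its stimulus Fisher matrix is
$$I(s)=D\varphi(s)^\top G(\varphi(s))\,D\varphi(s).$$
*Neural volume* is the measure $d\mu=\sqrt{\det G}\,d\theta$ on $\Theta$, with total mass $V$.

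Second, the activity cost $C$ is continuous on $\bar\Theta$, and the budget satisfies $M>\min C$. The efficient coding problem is
$$J^*=\sup_\varphi\ \mathbb E\,F(I(s))\quad\text{s.t.}\quad \mathbb E\,C(\varphi(s))\le M.\tag{1}$$
An *optimizing sequence* is a sequence of feasible codes whose performance tends to $J^*$. The budget *binds* if removing it strictly raises $J^*$.

Third, $F$ is continuous on positive definite matrices, and $F(I)\le F(I')$ whenever $I\preceq I'$. Its *volume envelope* $f$ is the least concave function on $(0,\infty)$ such that
$$F(I)\le f\big(\sqrt{\det I}\big)\quad\text{for all }I.\tag{2}$$
We assume that $f$ is finite and that $f(v)/v\to0$ as $v\to\infty$, the counterpart of sublinearity in [4]. The function $f$ is nondecreasing. We write $f(0)$ for its limit at zero, which may be $-\infty$.

Our main examples measure the low-noise decoding covariance $I^{-1}$. An *error objective of order* $\alpha>0$ has the form $F(I)=-N(I^{-1})$. Here $N$ is continuous, nondecreasing and orthogonally invariant on positive semidefinite matrices. It is homogeneous of degree $\alpha/2$, with $N(\mathrm{Id})=1$, and
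$$N(\Sigma)>(\det\Sigma)^{\alpha/(2d)}\quad\text{unless }\Sigma\text{ is a multiple of }\mathrm{Id}.$$
Then $f(v)=-v^{-\alpha/d}$. The mean squared error $\operatorname{tr}\Sigma/d$ and the worst-direction error $\lambda_{\max}(\Sigma)$ both have order 2.

### 2.2 General solution

An *allocation* is a joint law of $(s,\theta,y)\in\bar S\times\bar\Theta\times[0,\infty)$ such that $s\sim p$ and
$$\mathbb E\big[y\,\mathbf 1_{\theta\in B}\big]\le\mu(B)\quad\text{for every Borel set }B.\tag{3}$$
The variable $y$ is neural volume per unit of stimulus probability, and (3) says that no region is overfilled. Every code induces an allocation, with $\theta=\varphi(s)$ and $y=\sqrt{\det I(s)}/p(s)$. A general allocation need not come from a map.

**Theorem 1.** *Under the assumptions of Section 2.1,*
$$J^*=\max\big\{\mathbb E\,f(p(s)y):\ \text{allocations with }\mathbb E\,C(\theta)\le M\big\}.\tag{4}$$
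*The supremum in (1) is unchanged if each code must agree with one prescribed code outside some compact subset of $S$. Along every optimizing sequence,*
$$\mathbb E\big[f(\sqrt{\det I})-F(I)\big]\to0.\tag{5}$$
*The induced allocations are weakly precompact, and all their limit points attain (4).*

Problem (4) is linear in the law being optimized. It sees $F$ only through $f$, and it sees the neural manifold only through volume and cost. Curvature plays no role.

### 2.3 Reduction to a one-dimensional problem

Call $f$ *regular* if it is $C^1$ and $f'$ is a decreasing bijection of $(0,\infty)$. A regular $f$ is *error-like* if $vf'(v)$ is strictly decreasing, and *discrimination-like* if $vf'(v)$ is strictly increasing. The logarithm separates the two classes. Error objectives belong to the first. The objectives $F=\lambda_{\min}(I)^{\beta/2}$ with $0<\beta<d$ belong to the second.

Let $\pi(t)$, $0<t<1$, be the quantile function of the random variable $p(s)$. Arrange it in decreasing order for error-like $f$ and in increasing order for discrimination-like $f$. Sort neural states by cost, setting
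$$c(x)=\min\{b\ge\min C:\ \mu(C\le b)\ge x\},\qquad 0\le x\le V.$$

**Theorem 2.** *Let $f$ be error-like or discrimination-like.*

*(a) With the maximum taken over nondecreasing absolutely continuous $x:[0,1]\to[0,V]$ with $x(0)=0$,*
$$J^*=\max_x\int_0^1 f\big(\pi(t)x'(t)\big)\,dt\quad\text{s.t.}\quad\int_0^1c(x(t))\,dt\le M.\tag{6}$$

*(b) Suppose the budget binds. For two independent draws from any optimal allocation, almost surely,*
$$C(\theta_1)>C(\theta_2)\ \Longrightarrow\ \begin{cases}p(s_1)\le p(s_2)&\text{if $f$ is error-like,}\\ p(s_1)\ge p(s_2)&\text{if $f$ is discrimination-like.}\end{cases}$$

*(c) Without a budget, every optimal allocation satisfies $f'(p(s)y)\propto1/p(s)$.*

Equation (6) has the form of the scalar problem of [4], applied to sorted data. Part (b) predicts suppression of frequent stimuli under error-like objectives and enhancement under discrimination-like ones.

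Ganguli and Simoncelli found a related change of sign for scalar stimuli and power-law objectives, using a separately adjustable gain [3]. Here it arises from rearranging stimuli on a fixed manifold, whatever its noise and cost. The mechanism resembles the sorting of households by demand for land in urban economics [16].

### 2.4 Signatures of the objective in multidimensional codes

#### 2.4.1 Smooth optima need not exist

Call a feasible code *locally optimal* if no feasible code within some positive uniform distance of it performs better.

**Corollary 3.**

*(a) A locally optimal code satisfies $F(I(s))=f(\sqrt{\det I(s)})$ at every $s$. For an error objective, $I(s)$ is therefore a multiple of $\mathrm{Id}$ everywhere.*

*(b) In the setting of Theorem 2(b), let $\Theta$ be convex and let $C$ be linear and nonconstant. If some set $\{s\in S:p(s)>\tau\}$ is disconnected, no code attains $J^*$.*

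For example, take $d\ge3$ neurons with bounded rates and independent unit Gaussian noise, so that $\Theta$ is a box and $G=\mathrm{Id}$. By (a) and Liouville's theorem, a locally optimal code for an error objective is a Möbius map. If $S$ is a ball, no such code exists for any $p$.

#### 2.4.2 Different objectives produce the same adaptation

Theorem 2(c) shows that unconstrained adaptation reveals $f$, up to an affine change, over the range of volumes probed. It need not reveal $F$.

**Corollary 4.**

*(a) Two error objectives of the same order have exactly the same optimizing sequences, for all $p$, $G$, $C$ and $M$.*

*(b) Suppose $f=\log$. Along every optimizing sequence, the law of $\varphi(s)$ converges weakly to the law of maximum entropy relative to $\mu$ within the budget. This limit does not depend on $p$.*

In one dimension, a parameter distribution that is invariant under adaptation identifies the objective as $\log I$ [4]. For $d\ge2$, part (b) covers the information objective $\frac12\log\det I$. It also covers $-\frac d2\log(\operatorname{tr}I^{-1}/d)$, so invariance no longer identifies information maximization.

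### 2.5 The cost of bounded sensitivity

The seams used in Theorem 1 have very large Fisher information. We now ask how much is lost when this is limited.

Take an error objective of order $\alpha$ and no budget. Theorem 1 gives the infimum of the error $\mathbb E\,N(I^{-1})$ in Zador's form,
$$\mathcal E^*=V^{-\alpha/d}\Big(\int_Sp^{\,d/(d+\alpha)}\Big)^{(d+\alpha)/d}.\tag{7}$$
The optimal volume density is $v_*=Vp^{d/(d+\alpha)}/\int_S p^{d/(d+\alpha)}$. Let $\mathcal E(L)$ be the infimum of the error over codes with $I(s)\preceq L^2\,\mathrm{Id}$ everywhere.

**Theorem 5.** *In this setting, let $S$ and $\Theta$ have smooth boundaries, let $p$ and $G$ be smooth on their closures, and suppose that some code extends to a diffeomorphism of the closures. Then exactly one of the following holds.*

*(i) Some code has $I=v_*^{2/d}\,\mathrm{Id}$ everywhere. It attains $\mathcal E^*$.*

*(ii) There are constants $0<K_1\le K_2$ such that, for all large $L$,*
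$$K_1L^{-\gamma}\le\mathcal E(L)-\mathcal E^*\le K_2L^{-\gamma},\qquad\gamma=\frac{d-1}{d-1+\alpha}.\tag{8}$$

Case (i) requires an exact isometry between two prescribed Riemannian manifolds. Suppose that $G=\mathrm{Id}$. For $d=2$, it forces $\log p$ to be harmonic. For $d\ge3$, Liouville's theorem forces $p$ to be constant or proportional to $|s-s_0|^{-2(d+\alpha)}$. Every density with a strict interior peak then falls under (ii). For mean squared error in two dimensions, the excess error scales as the $-1/6$ power of the peak Fisher information.

## 3 Discussion

In this model, a monotone objective matters for optimal performance only through the value that it assigns to volume. This makes the multidimensional problem solvable, and it also limits the inverse problem. Mean and worst-direction error cannot be told apart by their optimizing sequences. Distinguishing them requires something outside (1), such as a limit on sensitivity or an adaptation process that stops short of the optimum.

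Several restrictions remain. Fisher information describes the low-noise regime, and at fixed noise the seams cannot be made arbitrarily fine. Theorem 5 treats one such limit, and only without a budget. Corollary 3(a) allows perturbations that are small in value but large in slope, so it does not exclude stability under slower forms of adaptation. We have also kept the neural manifold fixed and of the same dimension as the stimulus.

## Statement of Broader Impact

This work is theoretical. It may help in designing and interpreting adaptation experiments with multidimensional stimuli. We see no direct route to harmful use.

# Supplementary Material

The *value* of an allocation is $\mathbb E f(p(s)y)$, and its *cost* is $\mathbb E\,C(\theta)$. Matrix norms are operator norms.

## S1 Constructing mosaic codes

We use the disc theorem [17]: two orientation-preserving smooth embeddings of a closed $d$-disc into a connected oriented $d$-manifold without boundary differ by a compactly supported diffeomorphism.

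For $d\ge2$, the theorem extends to finite families of disjoint discs. Place the discs one at a time, working in the complement of those already placed. That complement is connected because $d\ge2$.

**Lemma S1.** *Let $\varphi_0$ be a code and let $\Theta_1,\dots,\Theta_m$ be disjoint nonempty open subsets of $\Theta$. Take finitely many labels $k$, each with an index $j(k)$, a positive definite matrix $I_k$ and a measurable weight $w_k:S\to[0,1]$, where $\sum_kw_k=1$. Suppose that*
$$\sum_{k:\,j(k)=j}\sqrt{\det I_k}\int_Sw_k<\mu(\Theta_j)\quad\text{for every }j.\tag{9}$$
*Then for every $\varepsilon>0$ there is a code $\varphi$, equal to $\varphi_0$ outside a compact set, with*
$$\mathbb EF(I)\ge\sum_kF(I_k)\int_Spw_k-\varepsilon,\qquad\mathbb E\,C(\varphi)\le\sum_k\Big(\sup_{\Theta_{j(k)}}C\Big)\int_Spw_k+\varepsilon.$$

*Proof.* **Labelling.** The set $S$ can be exhausted by connected open sets $U$, each the interior of a finite union of closed dyadic cubes contained in $S$. Choose $U$ so large that $|S\setminus U|$ is small and (9) holds with $\Theta_j'=\Theta_j\cap\varphi_0(U)$ in place of $\Theta_j$.

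We keep $\varphi=\varphi_0$ outside $U$. There $C$ is bounded, and $F(I)$ is bounded by a constant depending only on $\varphi_0$. This region therefore contributes an arbitrarily small error.

Divide $\bar U$ into cubes on which $p$ is nearly constant. Subdivide each much further, and share the subcubes among the labels in proportion to the averages of the $w_k$. Let $S_k$ be the union of the cubes labelled $k$. Then $|S_k|$ and $\int_{S_k}p$ approximate $\int_Uw_k$ and $\int_Upw_k$ arbitrarily well. In particular, we can arrange that
$$\sum_{j(k)=j}|S_k|\sqrt{\det I_k}<\mu(\Theta_j').$$

**Packing.** Nearly fill each $\Theta_j'$ with finitely many disjoint small open boxes $B$, on each of which $G$ is close to a constant $G_B$. Distribute them among the labels with $j(k)=j$, so that the boxes of label $k$ satisfy
$$\sum_B|B|\sqrt{\det G_B}>|S_k|\sqrt{\det I_k}.$$

For such a box set $A_B=G_B^{-1/2}I_k^{1/2}$. As $\ell\to0$, the box contains $(1-o(1))|B|/(\ell^d\det A_B)$ translates of $A_B[0,\ell]^d$ with disjoint interiors. For small dyadic $\ell$, label $k$ thus has more than $|S_k|/\ell^d$ tiles.

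Refine the stimulus grid to side $\ell$. Map each cube $Q$ onto its own tile by an affine map $a_Q$ with derivative $A_B$. If $Q$ has label $k$, then $a_Q$ takes values in $\Theta'_{j(k)}$. Its Fisher matrix is as close to $I_k$ as we wish, provided the boxes were chosen small.

**Gluing.** Fix a small $\eta\in(0,\frac12)$. Let $Q^-$ be $Q$ shrunk about its center by the factor $1-\eta$. Choose a smooth closed disc $D_Q$ with $Q^-\subset D_Q\subset\operatorname{int}Q$.

The maps $\varphi_0^{-1}\circ a_Q$ embed these discs disjointly in $U$ and preserve orientation. By the disc theorem they extend to one diffeomorphism $\Phi$ with compact support in $U$. The code $\varphi_1=\varphi_0\circ\Phi$ equals $a_Q$ on every $Q^-$. Its Fisher matrix is at least $b\,\mathrm{Id}$ for some $b>0$, over which we have no control.

**Narrowing the seams.** Use coordinates in which $Q=[-1,1]^d$, and let $|x|_n$ be the $\ell^{2n}$ norm. Choose a smooth function $\psi$ with $\psi'\ge\frac12$ such that $\psi(t)=(1-\eta)t$ for $t\le1-2\delta$ and $\psi(t)=t$ for $t\ge1-\delta$. Define
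$$\Psi(x)=\psi(|x|_n)\,x/|x|_n.$$
This is a smooth diffeomorphism equal to the identity near $\partial Q$. Apply it in every cube and extend it by the identity.

The inverse has the same form, with $\psi^{-1}$ in place of $\psi$. Both $(\psi^{-1})'(t)$ and $\psi^{-1}(t)/t$ lie in $(0,2]$. Also $|x|\le\sqrt d\,|x|_n$ and $|\nabla|x|_n|\le1$. Hence
$$\|D\Psi^{-1}\|\le2+2\sqrt d,$$
uniformly in $n$ and $\delta$.

Set $\varphi=\varphi_1\circ\Psi$. On the core $\{|x|_n\le1-2\delta\}$ of a cube labelled $k$, it takes values in $\Theta_{j(k)}$ and has Fisher matrix close to $(1-\eta)^2I_k$. On the rest of $U$, monotonicity of $F$ gives
$$F(I)\ge F\big(b(2+2\sqrt d)^{-2}\,\mathrm{Id}\big).$$
This bound does not depend on $n$ or $\delta$. The measure of the set where we use it tends to zero as $n\to\infty$ and $\delta\to0$. Continuity of $F$ and boundedness of $C$ give both estimates. ∎

## S2 General solution: proof of Theorem 1

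### S2.1 Compactness and the upper bound

Condition (3) is equivalent to $\mathbb E[y\,g(\theta)]\le\int g\,d\mu$ for all continuous $g\ge0$. It is therefore preserved under weak limits. It also gives $\mathbb Ey\le V$, so the allocations form a weakly compact convex set.

For each $\varepsilon>0$, sublinearity makes $f(p(s)y)-\varepsilon y$ bounded above, and this function is upper semicontinuous. Along a convergent sequence, the upper limit of the values thus exceeds the value of the limit by at most $\varepsilon V$. So the value is upper semicontinuous, while the cost is continuous.

There is an allocation of finite value and cost below $M$. Take $B=\{C<(M+\min C)/2\}$, draw $\theta$ from $\mu$ conditioned on $B$, and set $y=\mu(B)$.

The maximum in (4) is therefore finite and attained. Call it $R(M)$. By change of variables, a code induces an allocation with equality in (3). By (2), every feasible code satisfies
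$$\mathbb EF(I)\le\mathbb Ef(\sqrt{\det I})\le R(M).\tag{10}$$

### S2.2 Approximating an allocation by codes

Start from an optimal allocation. Each step below loses arbitrarily little value.

1. Mix in a small amount of the cheap allocation just described, so that the cost is strictly below $M$.

2. Let $\Theta_j$ be the nonempty intersections of $\Theta$ with the open cubes of a fine grid. Measurably assign each $\theta\in\bar\Theta$ an index $j$ with $\theta\in\bar\Theta_j$. For a fine enough grid, replacing $C(\theta)$ by $\sup_{\Theta_j}C$ keeps the cost below $M$. The *load* $\mathbb E[y\mathbf 1_{\text{index}=j}]$ is at most $\mu(\Theta_j)$, because $\mu$ is carried by $\bigcup_j\Theta_j$.

3. Put $y_0=\frac12\min_j\mu(\Theta_j)$. Multiply $y$ by $1-\varepsilon$ wherever $y\ge y_0$. Values below $y_0$ contribute at most $\mu(\Theta_j)/2$ to load $j$, so each load is now at most $(1-\varepsilon/2)\mu(\Theta_j)$. The value falls by $O(\varepsilon)$, since $f$ is Lipschitz away from zero and $\mathbb Ey\le V$.

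4. Replace $v=p(s)y$ by $\min\{n,(\lfloor nv\rfloor+1)/n\}$, which takes finitely many positive values. Each load grows by at most $|S|/n$, so the load inequalities remain strict for large $n$. The value is at least $\mathbb Ef(\min\{n,v\})$, which tends to $\mathbb Ef(v)$.

5. By the definition of $f$, each value $v$ is a finite convex combination of numbers $\sqrt{\det I_i}$ for which the same combination of the $F(I_i)$ is arbitrarily close to $f(v)$. Draw a matrix with these weights. The loads do not change.

Let the label $k$ record the index and the matrix, and set $w_k(s)=\Pr(k\mid s)$. The strict load inequalities are exactly (9). Lemma S1 now gives feasible codes whose performance approaches $R(M)$, each agreeing with a prescribed code outside a compact set.

Hence $J^*=R(M)$. The statements about optimizing sequences follow from (10) and Section S2.1. ∎

## S3 Sorted solutions: proof of Theorem 2

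### S3.1 Reduction to one dimension

Given an allocation, let $y(t)$ be the increasing quantile function of $y$. Put $x(t)=\int_0^ty$, so that $x(1)\le V$.

We have $\partial_yf(py)=(py)f'(py)/y$. Thus $f(py)$ is submodular in $(p,y)$ for error-like $f$ and supermodular for discrimination-like $f$. With fixed marginals, the mean of a submodular function is greatest under the oppositely ordered coupling. The mean of a supermodular function is greatest under the equally ordered coupling [18]. Apply this to the integrable function $f(p(y+\varepsilon))$ and let $\varepsilon\downarrow0$. We obtain
$$\mathbb Ef(p(s)y)\le\int_0^1f(\pi x').$$

For $b\ge\min C$, put $t_b=\Pr(C(\theta)\le b)$. Then
$$x(t_b)\le\mathbb E[y\mathbf 1_{C(\theta)\le b}]\le\mu(C\le b).$$
Hence $c(x(t))\le b$ for $t\le t_b$. As this holds for every $b$, we get $\int_0^1c(x)\le\mathbb E\,C(\theta)$.

Conversely, let $x$ be admissible in (6). The function $c$ sends Lebesgue measure on $[0,V]$ to the distribution of $C$ under $\mu$. Disintegration therefore gives probability measures $\nu_\xi$, supported on $\{C\le c(\xi)\}$, with $\int_0^V\nu_\xi\,d\xi=\mu$. On the exceptional null set of $\xi$, use a point mass at a minimizer of $C$.

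Couple $s\sim p$ to a uniform variable $T$ so that $p(s)=\pi(T)$. Set $y=x'(T)$ and draw $\theta$ from $\nu_{x(T)}$. Then
$$\mathbb E[y\mathbf 1_{\theta\in B}]=\int_0^{x(1)}\nu_\xi(B)\,d\xi\le\mu(B).$$
This allocation has value $\int f(\pi x')$ and cost at most $\int c(x)$. Together with Theorem 1, this proves (a).

### S3.2 Every optimal allocation is sorted

The function $R$ is concave and nondecreasing. If the budget binds, it has a supergradient $\lambda>0$ at $M$. Without a budget, put $\lambda=0$. In both cases an optimal allocation maximizes $\mathbb E[f(py)-\lambda C]$ over all allocations.

Take two independent draws $z_i=(s_i,\theta_i,y_i)$. For $\varepsilon\in(0,1)$ and $w\ge0$ with $\varepsilon w\le y_2$, consider replacing $\delta_{z_1}+\delta_{z_2}$ by
$$(1-\varepsilon)\,\delta_{(s_1,\theta_1,y_1/(1-\varepsilon))}+\varepsilon\,\delta_{(s_1,\theta_2,w)}+\delta_{(s_2,\theta_2,y_2-\varepsilon w)}.$$
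This exchange preserves the stimulus marginal and the volume used at each $\theta_i$.

The allocation is the mean of $\frac12(\delta_{z_1}+\delta_{z_2})$. If a fixed exchange raised $f-\lambda C$ on a set of pairs of positive probability, performing it there would improve the allocation. So, almost surely, no exchange with rational $\varepsilon$ and $w$ gains.

Write $p_i=p(s_i)$, $C_i=C(\theta_i)$ and $u_i=p_if'(p_iy_i)$. Define
$$H(a)=\sup_{v>0}\,[f(v)-av].$$
If $y_i=0$, set $u_i=\infty$ and $H(\infty)=f(0)$. This case has positive probability only when $f(0)$ is finite. The function $H$ is strictly decreasing, with $H'(a)=-v(a)$, where $v=(f')^{-1}$.

Divide the gain by $\varepsilon$, let $\varepsilon\to0$, and take the supremum over $w$. If $y_2=0$, use $w=0$. The result is
$$H(u_2/p_1)-\lambda C_2\le H(u_1/p_1)-\lambda C_1.\tag{11}$$
The same inequality holds with the indices exchanged.

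If $\lambda=0$, the two inequalities give $u_1=u_2$. So $u$ is almost surely constant. It is finite because $y\equiv0$ is not optimal. This proves (c).

Now let $\lambda>0$ and $C_1>C_2$. Then (11) gives $u_1<u_2$. The two inequalities together give
$$\Gamma(p_2)\le\lambda(C_1-C_2)\le\Gamma(p_1),$$
where
$$\Gamma(q)=H(u_1/q)-H(u_2/q)=\int_{u_1}^{u_2}\frac uq\,v\Big(\frac uq\Big)\frac{du}u.$$
As $q$ increases, $v(u/q)$ increases, and $(u/q)\,v(u/q)$ is the value of $vf'(v)$ at that point. So $\Gamma$ is strictly decreasing for error-like $f$ and strictly increasing for discrimination-like $f$. This proves (b). ∎

## S4 Signatures of the objective

### S4.1 Proof of Corollary 3

(a) Suppose that $F(I)<f(\sqrt{\det I})$ at $s_0$. Let $U$ be a small ball around $s_0$ with closure in $S$. Apply Theorem 1 to codes from $U$ onto $\varphi(U)$, with the conditional stimulus density.

Use the current conditional cost as the budget. It exceeds the minimum of $C$ on $\overline{\varphi(U)}$ unless $C$ is constant there, in which case the budget can be omitted.

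The allocation induced by $\varphi$ has value strictly above the performance of $\varphi$ on $U$. So some code on $U$ performs strictly better, costs no more, and agrees with $\varphi$ outside a compact set. Extend it by $\varphi$. The result is within uniform distance $\operatorname{diam}\varphi(U)$ of $\varphi$, which can be made arbitrarily small.

(b) Suppose that $\varphi$ attains $J^*$. The pairs of stimuli violating Theorem 2(b) form an open null set, so there are none.

Let $f$ be error-like. Take a nonempty set $E=\{p>\tau\}$ and put $b=\sup_EC\circ\varphi$. Then
$$\Theta\cap\{C<b\}\subset\varphi(E)\subset\{C\le b\}.$$
Since $\varphi(E)$ is open, it equals the convex set $\Theta\cap\{C<b\}$. So $E$ is connected, a contradiction. For discrimination-like $f$, replace $C$ by $-C$ in this argument. ∎

### S4.2 Proof of Corollary 4

(a) Put $N_0(\Sigma)=(\det\Sigma)^{\alpha/(2d)}$. Error objectives $N_1$ and $N_2$ of order $\alpha$ have the same $f$, and hence the same $J^*$. By (10), a feasible sequence is optimizing for $N_i$ exactly when
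$$\mathbb EN_0(I^{-1})\to-J^*\quad\text{and}\quad\mathbb E(N_i-N_0)(I^{-1})\to0.$$

On the compact set $\{\Sigma\succeq0:\|\Sigma\|=1\}$, the function $N_1$ is positive, and both differences $N_i-N_0$ vanish only at $\mathrm{Id}$. By homogeneity, for every $\delta>0$ there is a $K_\delta$ with
$$N_2-N_0\le\delta N_1+K_\delta(N_1-N_0).$$
So a sequence optimizing $N_1$ also optimizes $N_2$. The converse follows by symmetry.

(b) The value of an allocation is $\mathbb E\log p(s)+\mathbb E\log y$. If it is finite, then $y>0$ almost surely. By (3), $\theta$ then has a density $q$ relative to $\mu$, and $\mathbb E[y\mid\theta]\le1/q(\theta)$. Jensen's inequality gives
$$\mathbb E\log y\le-\int q\log q\,d\mu,$$
with equality for the admissible choice $y=1/q(\theta)$.

Every optimal allocation therefore has a $\theta$-marginal of maximum entropy within the budget. That marginal is unique by strict concavity, and it does not involve $p$. Theorem 1 gives the convergence. ∎

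## S5 Bounded sensitivity: proof of Theorem 5

Without a budget, the only restriction on the law of $(s,y)$, beyond $s\sim p$, is $\mathbb Ey\le V$. Indeed, $\theta$ can be drawn independently from $\mu/V$. Hölder's inequality then gives (7), with $\mathcal E^*=\int_S pv_*^{-\alpha/d}$.

A code as in (i) attains this value, so (i) excludes (ii). It remains to prove (8) when (i) fails. Constants implicit in $\lesssim$ and $\gtrsim$ do not depend on $L$. Monotonicity, homogeneity and compactness give
$$\|\Sigma\|^{\alpha/2}\lesssim N(\Sigma)\le\|\Sigma\|^{\alpha/2}.$$

### S5.1 Lower bound

We use the following case of [15, Theorem 1.4 in the arXiv version].

*Let $\mathcal M$ and $\mathcal N$ be smooth compact connected oriented Riemannian manifolds with boundary, of equal dimension and equal volume. Let $\varphi_n\in W^{1,1}(\mathcal M;\mathcal N)$ map boundary to boundary. If the distance from $d\varphi_n$ to the orientation-preserving linear isometries tends to zero in $L^1$, then a subsequence converges in $W^{1,1}$ to a smooth isometry of $\mathcal M$ onto $\mathcal N$.*

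Take $\mathcal M=(\bar S,v_*^{2/d}\mathrm{Id})$ and $\mathcal N=(\bar\Theta,G)$. Both have volume $V$. Every code extends to a Lipschitz map of the closures that takes boundary to boundary. Let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $I^{1/2}$. The distance in the theorem is
$$\Delta=\Big(\sum_i(\sigma_iv_*^{-1/d}-1)^2\Big)^{1/2}.$$

The quantity $\kappa=(\alpha/d)\,p\,v_*^{-1-\alpha/d}$ is constant in $s$. Define
$$\rho(s,I)=p\,N(I^{-1})-p\,v_*^{-\alpha/d}+\kappa\big(\sqrt{\det I}-v_*\big).$$
By strict convexity of $v^{-\alpha/d}$, we have $\rho\ge0$, with equality only at $I=v_*^{2/d}\mathrm{Id}$. Every code has $\int_S\sqrt{\det I}=V$, so its excess error equals $\int_S\rho$.

Since $\alpha\gamma=(d-1)(1-\gamma)$,
$$1+\rho\ \gtrsim\ \sigma_d^{-\alpha}+\sigma_1\sigma_d^{d-1}\ \ge\ (\sigma_d^{-\alpha})^{\gamma}(\sigma_1\sigma_d^{d-1})^{1-\gamma}=\sigma_1^{1-\gamma}.\tag{12}$$
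In particular, the sublevel sets of $\rho$ are compact.

Suppose that $\sigma_1\le L$. If $\sigma_1$ exceeds a large fixed constant, (12) gives
$$\Delta\lesssim\sigma_1\le L^\gamma\sigma_1^{1-\gamma}\lesssim L^\gamma\rho.$$
Otherwise $\Delta$ is bounded, and $\rho$ is bounded away from zero wherever $\Delta\ge\delta$. So for every $\delta>0$ there is a $K_\delta$ such that, for all $L\ge1$,
$$\Delta\le\delta+K_\delta L^\gamma\rho.\tag{13}$$

If the lower bound in (8) fails, there are $L_n\to\infty$ and admissible codes with $L_n^\gamma\int_S\rho\to0$. By (13), $\int_S\Delta\to0$. The rigidity theorem then gives an orientation-preserving isometry. This is a code as in (i), a contradiction.

### S5.2 Lamination

For the upper bound, put
$$W(A)=N\big((A^\top A)^{-1}\big),\qquad\mathcal A_L=\{A:\det A>0,\ \|A\|<L\}.$$
For $A\in\mathcal A_L$, let $Z(A)$ be the infimum of the mean of $W(A+D\zeta)$ over the unit ball. The infimum runs over smooth $\zeta$, compactly supported in the ball, with $A+D\zeta\in\mathcal A_L$ everywhere.

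Then $0\le Z(A)\le W(A)\le\|A^{-1}\|^\alpha$. Also, $Z$ is unchanged when $A$ is multiplied on either side by a rotation.

**Lemma S2.** *If $A_0,A_1\in\mathcal A_L$ differ by a matrix of rank at most one, and $0<t<1$, then*
$$Z((1-t)A_0+tA_1)\le(1-t)Z(A_0)+tZ(A_1).$$

*Proof.* This is the usual lamination argument [14], and we check that it stays within $\mathcal A_L$. Write $A_1-A_0=b\otimes e$ with $|e|=1$, and let $A=(1-t)A_0+tA_1$. The segment $[A_0,A_1]$ lies in $\mathcal A_L$, because the determinant is affine along it and the norm is convex.

Choose a smooth 1-periodic $g$ with $-t\le g'\le1-t$. Require $g'=-t$ and $g'=1-t$ on intervals of lengths at least $1-t-\delta$ and $t-\delta$, respectively. Choose a cutoff $0\le\chi\le1$, compactly supported in the unit ball and equal to 1 on the ball of radius $1-\delta$. Set
$$\zeta_n(x)=\chi(x)\,g(n\,e\cdot x)\,b/n.$$

For large $n$, the matrix $A+D\zeta_n$ stays in a fixed compact neighborhood of the segment inside $\mathcal A_L$. It equals $A_0$ and $A_1$ on open sets of relative measure $1-t+O(\delta)$ and $t+O(\delta)$.

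Fill these sets, up to measure $\delta$, with finitely many disjoint balls. In each ball add a rescaled near-minimizer for $Z(A_0)$ or $Z(A_1)$. The remaining set contributes $O(\delta)$. Let $\delta\to0$. ∎

### S5.3 Seams within seams

**Lemma S3.** *Uniformly for $A$ in a compact subset of $\{\det A>0\}$, as $L\to\infty$,*
$$Z(A)\le(\det A)^{-\alpha/d}+O(L^{-\gamma}).$$

*Proof.* An $m\times m$ matrix of determinant $a^m$, with $a>0$, can be rotated on both sides into upper triangular form with every diagonal entry equal to $a$ [19]. To see this, choose a unit vector whose image has length $a$. One exists because $a$ lies between the extreme singular values. Rotate the vector and its image onto the first axis, and repeat on the lower block.

Let $T$ be such a triangular matrix, with columns of norm at most $K$. For $0<\eta\le\frac12$ and $0<t<1$, split its $j$-th column as
$$Te_j=(1-t)\,(1-\eta)a\,e_j+t\,b_j.\tag{14}$$
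The vector $b_j$ vanishes below position $j$, has norm at most $K/t$, and has $j$-th entry at least $a\eta/t$. Changing one column is a rank-one change, so Lemma S2 applies to this splitting.

Let $K_0$ bound $\|A\|$ on the compact set. Put $K=\sqrt d\,K_0$ and $t=4dK_0/L$. Every triangular matrix or block formed below by splitting has positive diagonal and columns of norm at most $K/t$. Its norm is thus at most $\sqrt d\,K/t=L/4$. So all matrices used lie in $\mathcal A_L$.

**First level.** Put $A$ in triangular form, with diagonal entries $a=(\det A)^{1/d}$, and take $\eta=L^{-\gamma}$. Split the first column by (14). In the branch of weight $1-t$ only, split the second column, and continue in this way. We obtain
$$Z(A)\le\big((1-\eta)a\big)^{-\alpha}+t\sum_{j=1}^dZ(B_j).\tag{15}$$
Each $B_j$ is upper triangular with $j$-th column $b_j$. Its other columns have norm at most $K_0$ and diagonal entries at least $a/2$.

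The first term in (15) is $a^{-\alpha}+O(L^{-\gamma})$. It remains to show that $tZ(B_j)\lesssim L^{-\gamma}$.

Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $B_j$. Setting column $j$ to zero leaves a matrix of norm at most $K$, so $\sigma_2\le K$. Also $\det B_j\gtrsim\eta L$ and $\sigma_1\le L$. Hence $\hat a=(\sigma_2\cdots\sigma_d)^{1/(d-1)}$ satisfies
$$\eta^{1/(d-1)}\lesssim\hat a\le\min\{K,\sigma_1\}.\tag{16}$$

**Second level.** Rotate $B_j$ into the block form $\sigma_1\oplus\hat T$, where $\hat T$ is upper triangular of size $d-1$, with diagonal entries $\hat a$ and norm at most $K$. Split every column of $\hat T$, in every branch, using (14) with $\eta$ replaced by $\frac12$.

For $E\subset\{1,\dots,d-1\}$, let $\hat T_E$ be the outcome that takes the branch of weight $t$ exactly in the columns of $E$. Then
$$Z(B_j)\le\sum_Et^{|E|}\,W(\sigma_1\oplus\hat T_E).$$

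Write $\hat T_E=(\mathrm{Id}+X)D$, with $D$ diagonal and $X$ strictly upper triangular. The entries of $D$ are at least $\hat a/2$. The columns of $X$ outside $E$ vanish, and those in $E$ have norm at most $2K/\hat a$.

Since $X$ is nilpotent of rank at most $|E|$, we have $X^{|E|+1}=0$. Expanding $(\mathrm{Id}+X)^{-1}$ and using (16) gives
$$\|(\sigma_1\oplus\hat T_E)^{-1}\|\lesssim\hat a^{-1-|E|}.$$
With $\omega=t\hat a^{-\alpha}$, summing over $E$ yields
$$tZ(B_j)\lesssim\omega(1+\omega)^{d-1}.$$
By (16), $\omega\lesssim L^{-1+\alpha\gamma/(d-1)}=L^{-\gamma}$. ∎

### S5.4 Upper bound

We use Moser's theorem for manifolds with boundary [20]: two smooth positive volume forms of equal total volume on a compact connected oriented manifold with smooth boundary are related by an orientation-preserving diffeomorphism. It provides a code $\varphi_0$, smooth on $\bar S$, with $\sqrt{\det I}=v_*$.

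The matrices $A(s)=G(\varphi_0(s))^{1/2}D\varphi_0(s)$ range over a compact set and have determinant $v_*(s)$. For each $s_0\in S$, choose $\zeta$ attaining $Z(A(s_0))$ to within $L^{-\gamma}$. On the ball $B$ of radius $\ell$ about $s_0$, set
$$\varphi(s)=\varphi_0(s)+\ell\,G(\varphi_0(s_0))^{-1/2}\,\zeta\big((s-s_0)/\ell\big).$$

As $\ell\to0$, the matrix $G(\varphi)^{1/2}D\varphi$ differs from $A(s_0)+D\zeta((s-s_0)/\ell)$ by a uniformly vanishing amount. The latter stays in a compact subset of $\mathcal A_L$. So, for all small $\ell$, the map $\varphi$ takes values in $\Theta$, has positive Jacobian and satisfies $I\preceq L^2\mathrm{Id}$. By Lemma S3,
$$\int_Bp\,N(I^{-1})\le\int_Bp\,\big(v_*^{-\alpha/d}+O(L^{-\gamma})\big),$$
with a constant independent of $s_0$.

Vitali's covering theorem gives finitely many disjoint such balls that cover all of $S$ except a set of measure at most $L^{-\gamma}$. Modify $\varphi_0$ on these balls and leave it unchanged elsewhere. On the uncovered set, the error density and the Fisher matrix are bounded independently of $L$. For large $L$, the resulting map therefore satisfies $I\preceq L^2\mathrm{Id}$ and has error at most $\mathcal E^*+O(L^{-\gamma})$.

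Finally, extend $\varphi_0^{-1}\circ\varphi$ by the identity outside $S$. It is a proper local diffeomorphism of $\mathbb R^d$, hence a diffeomorphism, and it maps $S$ onto $S$. So $\varphi$ is a code. This proves the upper bound in (8) and completes the proof of Theorem 5. ∎
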